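\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rrob}{\mathcal{R}_{\mathrm{rob}}}
\newcommand{\Frob}{\mathcal{F}_{\mathrm{rob}}}
\newcommand{\gmax}{g_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{How Long a Tail Can Adaptive Perturbation Tame?\\
Exact Multi-Class Rebalancing of Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

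\begin{abstract}
Adversarial training on long-tailed data favors the frequent classes. Zhang et al.\ proposed to counter this by attacking rare classes more strongly. Their supporting theorem treats two Gaussian classes, with the weights frozen and only the bias optimized. We prove a multi-class theorem in which all weights and biases are optimized. It covers Gaussian classes whose robust features form a symmetric code, such as a simplex equiangular tight frame, and multi-attribute classes with symmetric log-concave noise. We find an exact law for the class-wise intensities. In an explicit range, this law is necessary and sufficient for the global minimizer of the long-tailed robust $0$--$1$ risk to be a target classifier that has the same risk on every class. Under Gaussian noise the target is optimally robust among all classifiers. We also determine the largest imbalance ratio that can be cancelled in this way, within a factor of $110$ that does not depend on the number of classes, the dimension or the noise. For two Gaussian classes we determine it exactly.
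\end{abstract}

\section{Introduction}\label{sec-intro}

Adversarial training \cite{madry} minimizes the loss under the worst bounded perturbation of each input. When a few head classes supply most of the data, they dominate this objective, and the trained model is weakest on the tail classes \cite{robal,yue}.

Zhang, Guo, Li, Shi and Liu \cite{zhang} proposed to use the perturbation itself as the remedy, by giving each class its own intensity. Their main theorem \cite[Theorem~4.4]{zhang} asserts that some intensities yield both adversarial robustness and class-balance. It concerns two Gaussian classes and an update of the bias at fixed weights. The authors list the passage to many classes and the dependence on Gaussian data among the gaps in their theory. This leaves the following question: \emph{with many classes, can intensities alone make the long-tailed objective select the best balanced classifier, and for how long a tail?}

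We answer it for two families of tasks, each of which contains the task of \cite{zhang}. The answer depends on a single function $g$, where $g(\mu_1-\epsilon)$ is the rate at which the error of the target classifier $h^\star$ grows with the intensity $\epsilon$. The contributions are the following.
\begin{itemize}[leftmargin=1em]
\item \emph{An exact multi-class law.} For $h^\star$ to be optimal, the product of the frequency of class $i$ and $g(\mu_1-\epsilon_i)$ must be the same for all $i$. In an explicit range this condition is also sufficient. It makes $h^\star$ the unique global minimizer of the non-convex training objective over all linear classifiers (Theorems~\ref{th-law} and~\ref{th-main}).
\item \emph{The critical imbalance ratio.} For an explicit number $K_0$, every frequency profile with imbalance ratio $K\le K_0/110$ can be rebalanced by intensities that lie in the range of \cite{zhang} and grow towards the tail. No profile with $K>K_0$ can (Theorem~\ref{th-main}). For two Gaussian classes the threshold is exact (Theorem~\ref{th-gauss}).
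\item \emph{The shape of the schedule.} The balancing intensities are convex in the logarithm of the class-wise imbalance ratio. The square-root rule of \cite{zhang} is never exact once three class frequencies differ (Corollary~\ref{co-cpb}).
\end{itemize}

\section{Related Works}\label{sec-related}

Class-dependent intensities were used for robust fairness in \cite{xu,cfa,dafa}, with analyses of binary Gaussian models. The closest work is \cite{zhang}. We take from it the question, the range $(\mu_2,\mu_1)$ of intensities, and the idea of cancelling the imbalance in the first-order condition for the bias. Its model of robust and non-robust features follows \cite{xu}. Zhao et al.\ \cite{cgr} later reused the square-root rule inside a new training method. Xian et al.\ \cite{mcat} regularize long-tailed adversarial training towards a simplex equiangular tight frame (ETF), the geometry of neural collapse \cite{papyan}, and bound margins at a common intensity. We know of no earlier result that identifies the global minimizer under class-wise intensities for more than two classes.

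At a common intensity, optimal robust classifiers are known for two balanced Gaussian classes \cite{bhagoji,dan}, and for two imbalanced classes or three collinear ones \cite{dobriban}. A standard certificate, used in \cite{bhagoji,dan}, shifts each class by a fixed vector and applies the Bayes rule. We use it in Theorems~\ref{th-target} and~\ref{th-gauss}(ii).

Our main theorem uses a different certificate, made of centroids of hyperplane sections. The link between such centroids and halfspaces of least measure goes back to Dupin; see \cite{nagy}. For centrally symmetric measures it is the subject of the floating body theorems of Meyer and Reisner \cite{meyer} and Bobkov \cite{bobkov}. Our conditional measures are not centrally symmetric, so we prove the variant that we need (Lemma~\ref{le-depth}). It serves only as a tool, and we have not optimized its constant.

\section{Preliminaries and problem analysis}\label{sec-prelim}

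This section fixes the training objective and explains what the existing theorem leaves open.

\subsection{Adversarial training objective}

There are $m\ge2$ classes with frequencies $\pi_1\ge\dots\ge\pi_m>0$. Put $K_i=\pi_1/\pi_i$ and $K=K_m$. The hypothesis class $\mathcal H$ consists of all linear classifiers
\[
h(x)=\argmax_{i}\ \big(\ip{w_i}{x}+b_i\big),\qquad w_i\in\R^d,\ b_i\in\R,
\]
with ties going to the smallest index. Uniqueness of a classifier is meant up to a null set of inputs.

\begin{definition}[Conditional risk and training objective]
The robust risk of $h$ on class $i$ at intensity $\epsilon\ge0$ is
\[
\Rrob(h,i;\epsilon)=\Pr\{h(x+\delta)\ne i\text{ for some }\|\delta\|_\infty\le\epsilon\mid y=i\}.
\]
The case $\epsilon=0$ is the natural risk. Training with intensities $\epsilon_1,\dots,\epsilon_m\ge0$ minimizes
\[
\mathcal L(h)=\sum_{i=1}^m\pi_i\,\Rrob(h,i;\epsilon_i).
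\]
The intensities are \emph{ordered} if $\epsilon_1\le\dots\le\epsilon_m$.
\end{definition}

At test time all classes have equal weight and face a common intensity.

\subsection{Limitations of the binary analysis}\label{sec-binary}

In \cite{zhang}, $y=\pm1$, class $+1$ is $K$ times as frequent as class $-1$, and $x\sim\mathcal N(y\theta,\sigma^2I)$. The vector $\theta$ has $d_1$ robust coordinates equal to $\mu_1$ and $d_2$ non-robust coordinates equal to $\mu_2\in(0,\mu_1)$. Fix a unit vector $w\ge0$ and let $A=\ip w\theta/\|w\|_1$. Theorem~4.4 of \cite{zhang} obtains robustness and a zero bias from
\begin{equation}\label{eq-source}
\epsilon_{+1}\in\Big(\mu_2,\ A-\frac{\sigma\sqrt{2\log K}}{\|w\|_1}\Big),\qquad
\epsilon_{-1}=A-\sqrt{(A-\epsilon_{+1})^2-\frac{2\sigma^2\log K}{\|w\|_1^2}} .
\end{equation}

Two issues remain. (i) \emph{Feasibility.} The interval in \eqref{eq-source} is stated to be non-empty, but this needs a bound on $K$. Since $(A-\mu_2)\|w\|_1\le(\mu_1-\mu_2)\sqrt{d_1}$, it is empty for every $w$ once $\log K\ge d_1(\mu_1-\mu_2)^2/(2\sigma^2)$. (ii) \emph{Interaction of classes.} With many classes, the error event of a class is a union of overlapping halfspaces. The overlaps change the balancing condition. They can also make it profitable to tilt the weights, so a stationary bias does not imply optimality (Proposition~\ref{pr-onehot}).

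\section{Theoretical insights}\label{sec-theory}

We first identify the classifier that training should return, and then the intensities for which it does so. The proofs are in Appendix~\ref{sec-proofs}, and the scope of the results is discussed in Appendix~\ref{sec-discussion}.

\subsection{A conceptual multi-class classification task}

Let $d=d_1+d_2$ and $0\le\mu_2<\mu_1$. The classes have distinct codewords $c_i\in\{\pm1\}^{d_1}\times\{0\}^{d_2}$ and arbitrary non-robust patterns $\nu_i\in\{0\}^{d_1}\times[-\mu_2,\mu_2]^{d_2}$. A sample of class $i$ is
\[
x=\theta_i+z,\qquad \theta_i=\mu_1c_i+\nu_i .
\]
Two classes are \emph{neighbors}, written $i\sim j$, if $c_i$ and $c_j$ span an edge of the convex hull of the codewords. We assume one of the following two settings.
\begin{itemize}[leftmargin=2.4em]
\item[(G)] \emph{Symmetric code, Gaussian noise.} Here $z\sim\mathcal N(0,\sigma^2I)$. The orthogonal maps of $\R^d$ that permute the codewords act transitively on ordered pairs of neighbors. For $i\sim j$, the maps that fix $c_i$ and $c_j$ have no common fixed vector outside $\operatorname{span}\{c_i,c_j\}$.
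\item[(L)] \emph{Attribute code, log-concave noise.} The $m=2^k$ classes are the sign patterns of $k$ attributes, and a codeword repeats each sign on a block of $d_1/k$ features. The coordinates of $z$ are i.i.d.\ with an even, positive, log-concave density.
\end{itemize}
With $m=2$, both settings contain the task of Section~\ref{sec-binary}.

The main example of (G) is a simplex ETF, that is, an equidistant code with $\sum_ic_i=0$. Every permutation of such a code is induced by an orthogonal map. A vector fixed by the stabilizer of $c_i,c_j$ is a combination of $c_i$, $c_j$ and $\sum_{l\ne i,j}c_l=-c_i-c_j$. These codes exist for every even $m$: use one feature for each split of the classes into two halves. Other examples of (G) are the attribute code and the rows of a Hadamard matrix together with their negatives.

In both settings every class has the same number $N$ of neighbors, and any two neighbors differ in the same number $r$ of robust features. Define
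\[
h^\star(x)=\argmax_i\ \ip{c_i}{x},\qquad
X_{ij}=\frac{\ip{c_j-c_i}{z}}{2r},\qquad X_i=\max_{j\sim i}X_{ij}.
\]
The variable $X_i$ has a positive log-concave density $g$ that does not depend on $i$ (Lemma~\ref{le-cell}). Write $S(\alpha)=\int_\alpha^\infty g$ and $\gmax=\max g$. The \emph{right branch} of $g$ is the open half-line to the right of all its maximizers. There $g$ is strictly decreasing.

\subsection{Perturbations for adversarial robustness}

The next theorem explains why $h^\star$ is the target.

\begin{theorem}\label{th-target}
For every class $i$ and every $\epsilon\ge0$, we have $\Rrob(h^\star,i;\epsilon)=S(\mu_1-\epsilon)$. In setting \textup{(G)}, for every $\epsilon\in[\mu_2,\mu_1)$, the classifier $h^\star$ minimizes both $\frac1m\sum_i\Rrob(h,i;\epsilon)$ and $\max_i\Rrob(h,i;\epsilon)$ over all Borel classifiers.
\end{theorem}

\begin{remark}
Thus $h^\star$ ignores the non-robust features, and its natural and robust risks are exactly balanced. As in \cite{zhang}, we look for training intensities in $\Frob=(\mu_2,\mu_1)^m$.
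\end{remark}

\subsection{Perturbations for class-balance}

Let $h_b$ be the linear classifier with weights $c_i$ and biases $b_i$, so that $h_0=h^\star$. The following two statements extend \cite[Lemma~4.2 and Theorem~4.3]{zhang} to many classes.

\begin{lemma}[Indicator of imbalance]\label{le-bias}
Fix $\epsilon\ge0$. The risks $\Rrob(h_b,i;\epsilon)$ are all equal if and only if the biases $b_i$ are all equal.
\end{lemma}

\begin{theorem}[Balancing law]\label{th-law}
The point $b=0$ is a stationary point of $b\mapsto\mathcal L(h_b)$ if and only if
\begin{equation}\label{eq-law}
\pi_1\,g(\mu_1-\epsilon_1)=\dots=\pi_m\,g(\mu_1-\epsilon_m).
\end{equation}
\end{theorem}

\begin{remark}
For two Gaussian classes, $g$ is the $\mathcal N(0,\sigma^2/d_1)$ density. Solving \eqref{eq-law} gives the formula for $\epsilon_{-1}$ in \eqref{eq-source}, with $w$ spread evenly over the robust features. For more classes, $g$ is the density of a maximum and accounts for the overlaps between errors.
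\end{remark}

\subsection{Perturbations for both adversarial robustness and class-balance}

We now pass from a stationary bias to global optimality in all parameters. Call $\epsilon\ge0$ \emph{admissible} if $\mu_1-\epsilon$ lies on the right branch and
\begin{equation}\label{eq-adm}
e\,g(\mu_1)\ \le\ g(\mu_1-\epsilon)\ \le\ \frac{\gmax}{2e^3}.
\end{equation}
Define the critical ratio
\[
K_0=\max_{\alpha\le\mu_1-\mu_2}\ \frac{g(\alpha)}{g(\mu_1-\mu_2)}.
\]

\begin{theorem}[Main theorem]\label{th-main}
Assume \textup{(G)} or \textup{(L)}, with arbitrary class frequencies.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item Let all $\epsilon_i$ be admissible, with $\epsilon_i+\epsilon_j\ge2\mu_2$ whenever $i\sim j$. Then $h^\star$ minimizes $\mathcal L$ over $\mathcal H$ if and only if \eqref{eq-law} holds. In that case it is the unique minimizer.
\item If $K\le K_0/(2e^4)$, there are ordered intensities in $\Frob$ for which $h^\star$ is the unique minimizer of $\mathcal L$ over $\mathcal H$.
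\item If $K>K_0$, there are no ordered intensities in $\Frob$ for which $h^\star$ minimizes $\mathcal L$, even among the classifiers $h_b$. If also $g(\mu_1-\mu_2)\le g(0)$, the word ``ordered'' can be dropped.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $2e^4<110$, parts (ii) and (iii) locate the critical imbalance within a universal factor, whatever the shape of the tail. Below it, training on long-tailed data returns exactly $h^\star$. Above it, Lemma~\ref{le-bias} shows that any optimal bias for the weights $c_i$ leaves unequal risks. Part (i) with equal frequencies also shows that, in setting (L), $h^\star$ has the least balanced robust risk in $\mathcal H$ at every admissible $\epsilon\ge\mu_2$.
\end{remark}

\begin{remark}
To prove (i), we split the noise of each class according to its most threatening neighbor. This bounds $\mathcal L$ from below by a sum of binary problems, one per edge, with equality at $h^\star$. These binary problems are no longer Gaussian or symmetric. We solve each of them by finding two section centroids at $\ell_\infty$ distance $\epsilon_i+\epsilon_j$, both of which a better hyperplane would have to classify robustly.
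\end{remark}

For Gaussian noise the threshold is explicit. For two classes the constant factor and the restriction to linear classifiers can both be removed.

\begin{theorem}\label{th-gauss}
Let $\Lambda=r(\mu_1-\mu_2)^2/(2\sigma^2)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item In setting \textup{(G)}, $e^\Lambda/N\le K_0\le e^\Lambda$.
\item In the binary task of Section~\ref{sec-binary}, let $K>1$, $d_2\ge1$ and $s=(\epsilon_{+1}+\epsilon_{-1})/2$. Then $h^\star$ minimizes $\mathcal L$ over all Borel classifiers if and only if
\begin{equation}\label{eq-two}
\mu_2\le s<\mu_1\qquad\text{and}\qquad d_1(\epsilon_{-1}-\epsilon_{+1})(\mu_1-s)=\sigma^2\log K .
\end{equation}
Such intensities exist in $\Frob$ if and only if $\log K<\Lambda$. They exist in $[0,\infty)^2$ if and only if $\sigma^2\log K\le2d_1s_0(\mu_1-s_0)$, where $s_0=\max\{\mu_2,\mu_1/2\}$.
\end{enumerate}
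\end{theorem}

\begin{remark}
For a simplex ETF, every profile with $K\le e^\Lambda/(110(m-1))$ can therefore be rebalanced. This allows an imbalance exponential in the number of robust features that separate two classes. Part (ii) shows that two classes can go beyond $e^\Lambda$, if the head intensity is allowed to drop below $\mu_2$.
\end{remark}

\section{Methodology}\label{sec-method}

Theorem~\ref{th-main} gives a schedule with one free parameter, the head intensity $\epsilon_1$. With $g^{-1}$ the inverse on the right branch, set
\begin{equation}\label{eq-rule}
\epsilon_i=\mu_1-g^{-1}\big(K_i\,g(\mu_1-\epsilon_1)\big).
\end{equation}
On this branch $\epsilon\mapsto\log g(\mu_1-\epsilon)$ is increasing and concave. Hence $\epsilon_i$ is an increasing \emph{convex} function of $\log K_i$. The class-wise perturbation balancing rule of \cite{zhang} has the concave form $\epsilon_i=\epsilon_1+\tau\sqrt{\log K_i}$. No choice of its parameters removes the difference.

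\begin{corollary}\label{co-cpb}
Assume \textup{(G)} or \textup{(L)}, and let the frequencies take at least three distinct values. If $\epsilon_i=\epsilon_1+\tau\sqrt{\log K_i}$ for some $\epsilon_1$ and $\tau$, then $h^\star$ does not minimize $\mathcal L$, even among the classifiers $h_b$.
\end{corollary}

\begin{proof}
The function $u\mapsto\log g(\mu_1-\epsilon_1-\tau u)-\log g(\mu_1-\epsilon_1)-u^2$ is strictly concave, so it has at most two zeros. Equation \eqref{eq-law} requires a zero at every $\sqrt{\log K_i}$. Apply Theorem~\ref{th-law}.
\end{proof}

\section{Conclusions}

In symmetric multi-class tasks, class-wise intensities can cancel a long tail exactly, at the global minimum over all linear classifiers. They must equalize the frequency-weighted growth rates of the class errors. This is possible up to an imbalance ratio of order $K_0$, and ordered intensities in $\Frob$ cannot go further.

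\appendix

\section{Proofs of Section~\ref{sec-theory} (Theoretical insights)}\label{sec-proofs}

Throughout, $\alpha_i=\mu_1-\epsilon_i$ and $\alpha_0=\mu_1-\mu_2$. The standard normal density and distribution function are $\phi$ and $\Phi$. Conditioning on the value of a linear functional means normalizing the density on the corresponding hyperplane. We use the following classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item Marginals of log-concave functions are log-concave \cite{prekopa}. In particular, a log-concave density $g$ on $\R$ has log-concave distribution and survival functions. So the ratio $M=S/g$ of its survival function to itself is non-increasing.
\item If $U$ has a log-concave density and mean zero, then $1/e\le\Pr\{U<0\}\le1-1/e$ (Gr\"unbaum's inequality; see \cite{lv}).
\item If $x$ is Gaussian with covariance $\sigma^2I$, conditioned on a convex set of positive measure, then $\operatorname{Var}\ip vx\le\sigma^2\|v\|_2^2$ for all $v$ \cite{bl}.
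\item An $L$-Lipschitz function of $z\sim\mathcal N(0,\sigma^2I)$ exceeds its median by more than $t\ge0$ with probability at most $1-\Phi(t/(L\sigma))$ \cite{borell}.
\item The edge graph of a polytope is connected. The normal cone $V_i=\{x:\ip{c_i}{x}\ge\ip{c_j}{x}\text{ for all }j\}$ at a vertex $c_i$ is cut out by the constraints with $j\sim i$. If $j\ne i$ is not a neighbor, $V_i\cap V_j$ has codimension at least two.
\end{enumerate}
The codewords lie on a sphere. So each is a vertex of their convex hull, and no three are collinear.

\subsection{Useful lemmas}

\begin{lemma}[Cells and their centroids]\label{le-cell}
For $i\sim j$, let $C_{ij}=\{z:X_{ij}=X_i\}$. For fixed $i$, these cells partition $\R^d$ up to a null set, and each has probability $1/N$. Conditionally on $C_{ij}$, the vector $z$ has a log-concave density and $X_{ij}$ has density $g$, which is positive and log-concave. There is a $1$-Lipschitz function $\gamma$, the same for all $i\sim j$, such that
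\begin{equation}\label{eq-centroid}
\bar z_{ij}(\alpha):=\E[z\mid z\in C_{ij},\,X_{ij}=\alpha]
=-\alpha\,\frac{c_i-c_j}{2}+\gamma(\alpha)\,\frac{c_i+c_j}{2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{le-mills}
If $\epsilon$ is admissible, then $M(\mu_1-\epsilon)\le\epsilon$.
\end{lemma}

\begin{lemma}\label{le-scalar}
Let $\kappa(u)=\exp(-3u/(1-u))$ for $u<1$, and $\kappa(u)=0$ for $u\ge1$. If $U$ has a log-concave density and mean zero, then $\E\kappa(U)>1$.
\end{lemma}

\begin{lemma}[Halfspaces containing a section centroid]\label{le-depth}
Let $z$ have any log-concave density on $\R^d$, and let $X$ be a non-zero linear functional of $z$ with density $f$. Suppose that $f(\alpha')\ge e^3f(\alpha)>0$ for some $\alpha'<\alpha$. Then $\Pr\{X\ge\alpha\}\le e^{-3}$. Moreover, every closed halfspace that contains $\bar z=\E[z\mid X=\alpha]$, other than $\{X\ge\alpha\}$, has probability strictly larger than $\Pr\{X\ge\alpha\}$.
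\end{lemma}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{le-cell}]
The cells are convex cones, and for fixed $i$ they overlap only on hyperplanes. In both settings, maps that preserve the code and the law of $z$ act transitively on ordered edges. In (L), these maps permute the blocks and flip their signs. So each cell has probability $1/N$, and the conditional law of $X_{ij}$ is the same for all edges. It is therefore the law of $X_i$, and it is log-concave by (F1). Translating $z$ by $tc_i$ lowers every $X_{il}$, $l\sim i$, by $t$. So $C_{ij}$ is invariant under these translations, and $g>0$ everywhere.

Put $v=(c_i+c_j)/2$, which is orthogonal to $c_i-c_j$. If $v=0$, take $\gamma=0$ below.

\emph{Setting} (G). The centroid is fixed by the stabilizer of $c_i,c_j$, so it is a combination of $c_i-c_j$ and $v$. The condition $X_{ij}=\alpha$ determines the first coefficient. This gives \eqref{eq-centroid}, with a common $\gamma$ by transitivity. Under the conditioning, $x=z+\alpha c_i$ has the Gaussian law on the hyperplane $(c_i-c_j)^\perp$ with mean $\alpha v$ and covariance $\sigma^2I$, restricted to the fixed cone $V_i\cap V_j$. Also $\E\ip vx=(\alpha+\gamma(\alpha))\|v\|_2^2$. Differentiating this exponential family in $\alpha$ and using (F3), we get
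\[
(1+\gamma'(\alpha))\|v\|_2^2=\sigma^{-2}\operatorname{Var}\ip vx\in[0,\|v\|_2^2].
\]
Hence $-1\le\gamma'\le0$.

\emph{Setting} (L). The variables $X_{il}$, $l\sim i$, are signed block averages of $z$. They are independent copies of a variable $X$ with a log-concave distribution function $F$. The coordinates within a block are exchangeable. The non-robust coordinates are centered and independent of the blocks. So \eqref{eq-centroid} holds with $\gamma(\alpha)=-\E[X\mid X\le\alpha]$, which is non-increasing. On the other hand,
\[
\alpha+\gamma(\alpha)=\int_0^\infty\frac{F(\alpha-t)}{F(\alpha)}\,dt
\]
is non-decreasing, because $F$ is log-concave. Hence $\gamma$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le-mills}]
Let $\alpha=\mu_1-\epsilon$. By \eqref{eq-adm}, there is $a\in(\alpha,\mu_1]$ with $g(a)=g(\alpha)/e$. Let $-\lambda$ be a supergradient of $\log g$ at $a$. Then $g(t)\le g(\alpha)e^{-1-\lambda(t-a)}$ for all $t$. Taking $t=\alpha$ shows that $\lambda>0$ and $a-1/\lambda\ge\alpha$. Use this bound for $t\ge a-1/\lambda$, and use $g(t)\le g(\alpha)$ on $[\alpha,a-1/\lambda]$. Integration gives $S(\alpha)\le g(\alpha)(a-\alpha)\le g(\alpha)\epsilon$.
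\end{proof}

\begin{proof}[Proof of Lemma~\ref{le-scalar}]
Let $p=\Pr\{U<0\}$, $a=\E[-U\mid U<0]$ and $b=\E[U\mid U>0]$. Then $pa=(1-p)b$, and (F2) gives $a\le(e-1)b<2b$.

\emph{Negative part.} The derivative of $3t/(1+t)-\log(1+3t)$ has the sign of $t-t^2$. This function vanishes at $0$ and equals $2-\log7>0$ at $2$. Since $\kappa(-t)$ is increasing, it follows that $\kappa(-t)\ge1+3\min\{t,2\}$ for all $t\ge0$. The function $q(t)=\Pr\{-U>t\mid U<0\}$ is log-concave on $[0,\infty)$, with $q(0)=1$ and integral $a$. So $q(t)-e^{-t/a}$ has integral zero and changes sign at most once, from positive to negative. Therefore $\int_0^2q\ge a(1-e^{-2/a})$, and
\[
\E[\kappa(U)\mid U<0]\ge1+3a(1-e^{-1/b}).
\]

\emph{Positive part.} With $s=1-u\in(0,1]$, we have $\kappa''(u)=3(3-2s)s^{-4}\kappa(u)$. So $\kappa$ is convex on $[0,\infty)$, and $\E[\kappa(U)\mid U>0]\ge\kappa(b)$. Together,
\begin{equation}\label{eq-bracket}
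\E\kappa(U)-1\ge(1-p)\big[3b(1-e^{-1/b})-1+\kappa(b)\big].
\end{equation}

If $b\ge1/2$, the bracket is positive because $3b(1-e^{-1/b})>3b/(1+b)\ge1$.

Let $b<1/2$. On $s\in[1/2,1]$, the function $s^{-4}e^{3-3/s}$ first increases and then decreases, so it is at least $\min\{1,16e^{-3}\}>2/3$. Hence $\kappa''\ge2$ on $[0,1/2]$, and $\kappa(b)\ge1-3b+b^2$. Since $b^{-1}e^{-1/b}\le2e^{-2}$, the bracket in \eqref{eq-bracket} is at least
\[
b^2-3be^{-1/b}\ge b^2(1-6e^{-2})>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le-depth}]
By (F1), $\Pr\{X\ge\alpha\}\le\Pr\{X\ge\alpha'\}f(\alpha)/f(\alpha')\le e^{-3}$. This proves the first claim.

A halfspace containing $\bar z$ whose boundary is parallel to $\{X=\alpha\}$ either contains $\{X\le\alpha\}$ or equals $\{X\ge a\}$ with $a\le\alpha$. The second claim holds for these, because $e^{-3}<1/2$ and $f>0$ on $[\alpha',\alpha]$.

Any other halfspace containing $\bar z$ contains a set $\{Y\le0\}$, where $Y$ is affine, $Y(\bar z)=0$, and $(X,Y)$ has a log-concave density $\rho$ on $\R^2$. After an affine change of $X$, we may assume that $\alpha=0$ and $\alpha'=-1$. By (F1), the functions
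\[
F(x,y)=\int_{-\infty}^y\rho(x,u)\,du,\qquad \bar F(x,y)=\int_y^\infty\rho(x,u)\,du
\]
are log-concave on $\R^2$. We have $\Pr\{Y\le0\}-\Pr\{X\ge0\}\ge I_--I_+$, where
\[
I_-=\int_0^1F(-t,0)\,dt,\qquad I_+=\int_0^\infty\bar F(t,0)\,dt .
\]
Let $p=\Pr\{Y\le0\mid X=0\}$. Since $\E[Y\mid X=0]=0$, (F2) gives $1/e\le p\le1-1/e$. Choose $T$ with $\Pr\{Y\le T\mid X=-1\}=p$. Then
\begin{equation}\label{eq-quantile}
F(-1,T)\ge e^3F(0,0),\qquad \bar F(-1,T)\ge e^3\bar F(0,0).
\end{equation}

\emph{Case $T\le0$.} Here $F(-1,0)\ge e^3F(0,0)$, so $F(-t,0)\ge e^{3t}pf(0)$ for $t\in[0,1]$. Also $\bar F(t,0)\le f(t)\le e^{-3t}f(0)$ for $t\ge0$. Thus $I_-\ge p(e^3-1)f(0)/3>f(0)/3\ge I_+$.

\emph{Case $T>0$.} Let $U$ have the law of $Y/T$ given $X=0$. For $0<t<1$, write $(-t,0)=(1-t)(0,y)+t(-1,T)$, with $y=-tT/(1-t)<0$. By \eqref{eq-quantile}, $F(-1,T)\ge e^3F(0,y)$. Log-concavity then gives
\[
F(-t,0)\ge e^{3t}F(0,y)=e^{3t}f(0)\Pr\{U\le-t/(1-t)\}.
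\]
For $t>0$, write $(0,y)=\frac1{1+t}(t,0)+\frac t{1+t}(-1,T)$, now with $y=tT/(1+t)>0$. Log-concavity gives $\bar F(0,y)^{1+t}\ge\bar F(t,0)\bar F(-1,T)^t$, and \eqref{eq-quantile} gives $\bar F(-1,T)\ge e^3\bar F(0,y)$. Hence
\[
\bar F(t,0)\le e^{-3t}\bar F(0,y)=e^{-3t}f(0)\Pr\{U>t/(1+t)\}.
\]
Integrating both bounds in $t$ and using Fubini's theorem,
\[
I_-\ge\tfrac13f(0)\,\E\big[(\kappa(U)-1)\mathbf 1_{U<0}\big],\qquad
I_+\le\tfrac13f(0)\,\E\big[(1-\kappa(U))\mathbf 1_{U>0}\big].
\]
So $I_--I_+\ge\frac13f(0)(\E\kappa(U)-1)>0$ by Lemma~\ref{le-scalar}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le-bias}]
Put $\alpha=\mu_1-\epsilon$. For all $i$ and $j$, we have $\ip{c_i-c_j}{c_i}=\|c_i-c_j\|_1$. So, up to a null set, $h_b$ classifies a sample of class $i$ correctly under every perturbation of size $\epsilon$ if and only if
\begin{equation}\label{eq-survive}
\ip{c_j-c_i}{z+\alpha c_i}<b_i-b_j\qquad\text{for all }j\ne i.
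\end{equation}
If the biases are equal, (F5) turns this into $X_i<\alpha$, and every class has risk $S(\alpha)$.

Suppose that they are not equal. A class with the largest bias has risk at most $S(\alpha)$. By connectivity, some class $i$ with the smallest bias has a neighbor $j$ with $\eta=(b_j-b_i)/(2r)>0$. This class errs whenever $X_i>\alpha$ or $X_{ij}>\alpha-\eta$. By Lemma~\ref{le-cell}, its risk is at least $S(\alpha)+(S(\alpha-\eta)-S(\alpha))/N>S(\alpha)$.
\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{th-target}]
The formula for the risk was obtained from \eqref{eq-survive}. Now assume (G) and $\mu_2\le\epsilon<\mu_1$, and put $\alpha=\mu_1-\epsilon>0$. The perturbation $\delta_i=-\epsilon c_i-\nu_i$ has norm $\epsilon$ and turns class $i$ into $\mathcal N(\alpha c_i,\sigma^2I)$. So the average robust risk of any classifier is at least the Bayes risk of these Gaussians with equal weights. The codewords have equal length, so the Bayes rule is $h^\star$, and its error on each shifted class is $\Pr\{X_i>\alpha\}=S(\alpha)$. This proves the claim for the average. The claim for the maximum follows because the risks of $h^\star$ are equal.
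\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-law}]
The event \eqref{eq-survive}, with $\alpha=\alpha_i$, is a polyhedron with pairwise non-parallel normals. The density of $z$ is continuous and decays exponentially. So the probability of this polyhedron is continuously differentiable in the right-hand sides. Its partial derivative in the $j$th one is the integral of the density over the corresponding face, divided by $\|c_j-c_i\|_2$. At $b=0$, this derivative equals $g(\alpha_i)/(2rN)$ for $j\sim i$ by Lemma~\ref{le-cell}. It vanishes for the other $j$ by (F5). Therefore
\[
\frac{\partial\mathcal L(h_b)}{\partial b_i}\Big|_{b=0}
=\frac1{2rN}\sum_{j\sim i}\big(\pi_jg(\alpha_j)-\pi_ig(\alpha_i)\big).
\]
Under \eqref{eq-law}, all these derivatives vanish. Conversely, if they vanish, every neighbor of a maximizer of $i\mapsto\pi_ig(\alpha_i)$ is again a maximizer. Connectivity gives \eqref{eq-law}.
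\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}\textup{(i)}]
Necessity follows from Theorem~\ref{th-law}. Assume \eqref{eq-law}, and rescale $\mathcal L$ so that $\pi_i=1/g(\alpha_i)$. Let $\alpha_*$ be the point of the right branch with $g(\alpha_*)=e^{-3}\gmax$. Admissibility gives $\alpha_i>\alpha_*$ and $g(\alpha_i)\le g(\alpha_*)/2$ for all $i$.

\emph{Step 1: one problem per edge.} Fix $h\in\mathcal H$. Let $\beta_{ij}$ be its robust risk on class $i$ at intensity $\epsilon_i$, conditioned on $z\in C_{ij}$. By Lemma~\ref{le-cell},
\[
\mathcal L(h)=\frac1N\sum_{\{i,j\}:\,i\sim j}\Big(\frac{\beta_{ij}}{g(\alpha_i)}+\frac{\beta_{ji}}{g(\alpha_j)}\Big).
\]
For $h^\star$ we have $\beta_{ij}=S(\alpha_i)$. Fix an edge, and put $w=w_i-w_j$ and $b=b_i-b_j$. Steps 2--4 show that
\begin{equation}\label{eq-pair}
\frac{\beta_{ij}}{g(\alpha_i)}+\frac{\beta_{ji}}{g(\alpha_j)}\le M(\alpha_i)+M(\alpha_j)
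\end{equation}
can hold only if it is an equality, $b=0$, and $w$ is a positive multiple of $c_i-c_j$.

This suffices. Summing over the edges gives $\mathcal L(h)\ge\mathcal L(h^\star)$. If equality holds, then \eqref{eq-pair} holds on every edge, so $\{h=i\}\subseteq V_i$ for all $i$ by (F5). Hence $h=h^\star$ almost everywhere.

\emph{Step 2: comparison levels.} Assume \eqref{eq-pair}. After exchanging $i$ and $j$ if necessary, $\beta_{ij}\le S(\alpha_i)$. Since $M$ is non-increasing,
\[
\beta_{ji}\le g(\alpha_j)\big(M(\alpha_i)+M(\alpha_j)\big)\le g(\alpha_*)M(\alpha_*)=S(\alpha_*).
\]
Both risks are thus less than $1$. So $w\ne0$, since otherwise one of the labels $i,j$ would never be predicted.

Let $t\ge0$ be the least number with $\beta_{ji}\le S(\alpha_j-t)$. Then $\alpha_j-t\ge\alpha_*$. The function $S$ is strictly convex on $[\alpha_*,\infty)$. So if $t>0$, then $\beta_{ji}=S(\alpha_j-t)>S(\alpha_j)+tg(\alpha_j)$, and \eqref{eq-pair} gives
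\begin{equation}\label{eq-strict}
0\le\beta_{ij}<S(\alpha_i)-tg(\alpha_i)\le S(\alpha_i+t)\qquad(t>0).
\end{equation}
In particular $t<M(\alpha_i)\le\epsilon_i$, by Lemma~\ref{le-mills}. Whether or not $t=0$, we have
\begin{equation}\label{eq-levels}
\beta_{ij}\le S(\alpha_i+t),\qquad\beta_{ji}\le S(\alpha_j-t),\qquad0\le t\le\epsilon_i .
\end{equation}

\emph{Step 3: both centroids have full margin.} Put
\[
x_i=\theta_i+\bar z_{ij}(\alpha_i+t),\qquad x_j=\theta_j+\bar z_{ji}(\alpha_j-t).
\]
Class $i$ has a robust error whenever $z$ is in the interior of the halfspace
\[
E=\{z:\ip w{\theta_i+z}+b\le\epsilon_i\|w\|_1\}.
\]
Hence $\Pr\{E\mid C_{ij}\}\le\beta_{ij}\le S(\alpha_i+t)$. Since $\alpha_i+t\ge\alpha_*$, Lemma~\ref{le-depth} applies to the law of $z$ given $C_{ij}$, with $X=X_{ij}$ and with $\alpha'$ a maximizer of $g$. It shows that either $\bar z_{ij}(\alpha_i+t)\notin E$ or $E=\{X_{ij}\ge\alpha_i+t\}$. In the second case the centroid lies on the boundary of $E$. Thus
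\begin{equation}\label{eq-mi}
\ip w{x_i}+b\ge\epsilon_i\|w\|_1,\qquad\text{with equality only if }E=\{X_{ij}\ge\alpha_i+t\}.
\end{equation}
The same argument for class $j$, at the level $\alpha_j-t\ge\alpha_*$, gives
\begin{equation}\label{eq-mj}
-\ip w{x_j}-b\ge\epsilon_j\|w\|_1 .
\end{equation}

\emph{Step 4: the centroids are close.} We compute $x_i-x_j$ coordinatewise from \eqref{eq-centroid}.
\begin{itemize}[leftmargin=1.5em]
\item On a robust feature where $c_i$ and $c_j$ differ, $x_i$ agrees with $(\epsilon_i-t)c_i$ and $x_j$ agrees with $-(\epsilon_j+t)c_i$. The difference has modulus $\epsilon_i+\epsilon_j$.
\item On a robust feature where they agree, the difference has modulus
\[
|\gamma(\alpha_i+t)-\gamma(\alpha_j-t)|\le|(\epsilon_j+t)-(\epsilon_i-t)|\le\epsilon_i+\epsilon_j .
\]
The last step uses $\epsilon_i-t\ge0$, from \eqref{eq-levels}.
\item On a non-robust feature, the difference is an entry of $\nu_i-\nu_j$. Its modulus is at most $2\mu_2\le\epsilon_i+\epsilon_j$.
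\end{itemize}
Therefore $\ip w{x_i-x_j}\le(\epsilon_i+\epsilon_j)\|w\|_1$. Adding \eqref{eq-mi} and \eqref{eq-mj} gives the reverse inequality, so both are equalities. In particular $E=\{X_{ij}\ge\alpha_i+t\}$.

It follows that $w=\lambda(c_i-c_j)$ for some $\lambda>0$, and that $\beta_{ij}\ge S(\alpha_i+t)$. By \eqref{eq-strict}, this forces $t=0$. Substituting $w$ in the definition of $E$ gives $E=\{X_{ij}\ge\alpha_i+b/(2r\lambda)\}$, so $b=0$. For these $w$ and $b$ we have $\beta_{ij}\ge S(\alpha_i)$ and $\beta_{ji}\ge S(\alpha_j)$. Hence \eqref{eq-pair} is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}\textup{(ii)}]
Here $K_0>1$. By log-concavity, $\alpha_0$ then lies on the right branch, and $K_0=\gmax/g(\alpha_0)$. Choose $\alpha_i$ on the right branch with
\[
g(\alpha_i)=e\,K_i\,g(\alpha_0).
\]
This is possible because $eKg(\alpha_0)\le\gmax/(2e^3)$. The intensities $\epsilon_i=\mu_1-\alpha_i$ are ordered and satisfy \eqref{eq-law}. Since $g(\alpha_i)>g(\alpha_0)$, we have $\epsilon_i>\mu_2$. Since $g(\alpha_0)\ge g(\mu_1)$, they are admissible. Lemma~\ref{le-depth} gives $S(\alpha_i)\le e^{-3}$, whereas $S(0)\ge\Pr\{X_{ij}\ge0\}=1/2$. So $\alpha_i>0$, that is, $\epsilon_i<\mu_1$. Now apply part (i).
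\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}\textup{(iii)}]
Suppose that $h^\star$ is optimal among the $h_b$, for some intensities in $\Frob$. Then $0<\alpha_1,\alpha_m<\alpha_0$, and Theorem~\ref{th-law} gives $K=g(\alpha_m)/g(\alpha_1)$. It suffices to prove $g(\alpha_1)\ge g(\alpha_0)$, since this implies the contradiction $K\le K_0$.

If the intensities are ordered, then $\alpha_m\le\alpha_1$. Also $g(\alpha_m)>g(\alpha_1)$, because $K>K_0\ge1$. So $\alpha_1$ is on the right branch, and $g(\alpha_1)\ge g(\alpha_0)$. If instead $g(\alpha_0)\le g(0)$, log-concavity gives $g(\alpha_1)\ge\min\{g(0),g(\alpha_0)\}=g(\alpha_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-gauss}]
(i) Let $f$ be the $\mathcal N(0,\sigma^2/r)$ density, so that $f(\alpha_0)=e^{-\Lambda}f(0)$. As in the proof of Lemma~\ref{le-cell},
\[
g(\alpha)=Nf(\alpha)\Pr\{\alpha v+z'\in V_i\cap V_j\},
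\]
where $v=(c_i+c_j)/2$ and $z'$ is the projection of $z$ onto $(c_i-c_j)^\perp$. The convex cone $V_i\cap V_j$ contains $v$, because $\ip{c_l}{v}\le\|v\|_1=\ip{c_i}{v}=\ip{c_j}{v}$ for all $l$. So the probability above is non-decreasing in $\alpha$, and $K_0\le f(0)/f(\alpha_0)=e^\Lambda$.

Let $a$ be the median of $X_i$. Since $X_i$ is an $r^{-1/2}$-Lipschitz function of $z$, letting $t\downarrow0$ in (F4) gives $g(a)\ge f(0)$. If $a\le\alpha_0$, then $K_0\ge f(0)/(Nf(\alpha_0))=e^\Lambda/N$. If $a>\alpha_0$, the union bound gives $\frac12<S(\alpha_0)\le\frac12Ne^{-\Lambda}$, so $e^\Lambda/N<1\le K_0$.

(ii) Here $r=d_1$, and the equation in \eqref{eq-two} is the logarithm of \eqref{eq-law}.

Suppose that $h^\star$ is optimal. Then this equation holds by Theorem~\ref{th-law}, and $s\ne\mu_1$ because $K>1$. Put $a_y=\sqrt{d_1}\,\alpha_y/\sigma$, so that $K\phi(a_{+1})=\phi(a_{-1})$. Take the unit weight vector of $h^\star$, and add a bias $\sigma u$ and a weight $\tau\ge0$ on one non-robust feature. The objective is then proportional to
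\[
\sum_{y=\pm1}K^{(1+y)/2}\,\Phi\Big(-\frac{a_y+yu+\tau(\mu_2-\epsilon_y)/\sigma}{\sqrt{1+\tau^2}}\Big).
\]
At $u=\tau=0$, the second derivative in $u$ is $\phi(a_{-1})(a_{+1}+a_{-1})$. The derivative in $\tau$ is $2\phi(a_{-1})(s-\mu_2)/\sigma$. Both must be non-negative, so $\mu_2\le s<\mu_1$.

Conversely, assume \eqref{eq-two}. Shift class $y$ by $-y\epsilon_y$ on each robust feature and by $-y\epsilon_y\mu_2/s$ on each non-robust feature. This perturbation is allowed, and it is a worst case for $h^\star$. The shifted classes have equal non-robust means, because $1-\epsilon_{+1}/s=-(1-\epsilon_{-1}/s)$. Their log posterior odds at $x$ are
\[
\log K+\frac{2(\mu_1-s)}{\sigma^2}\sum_{l\le d_1}x_l-\frac{d_1(\alpha_{+1}^2-\alpha_{-1}^2)}{2\sigma^2}
=\frac{2(\mu_1-s)}{\sigma^2}\sum_{l\le d_1}x_l .
\]
So $h^\star$ is their Bayes rule. Their Bayes risk equals $\mathcal L(h^\star)$, and it is a lower bound on $\mathcal L(h)$ for every $h$.

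Finally, as the intensities range over $\Frob$, the quantity $d_1(\alpha_{+1}^2-\alpha_{-1}^2)/(2\sigma^2)$ ranges over $(-\Lambda,\Lambda)$. In $[0,\infty)^2$, the only constraint at fixed $s$ is $|\epsilon_{-1}-\epsilon_{+1}|\le2s$. The maximum of $2s(\mu_1-s)$ on $[\mu_2,\mu_1)$ is attained at $s_0$.
\end{proof}

\section{Discussions}\label{sec-discussion}

\subsection{Limitations}

The results concern the population $0$--$1$ risk, which is also the risk analyzed in \cite[Section~4]{zhang}. They describe its global minimizer. They do not address finite samples, the path of an optimizer, or the warm-up schedule of \cite{zhang}, and we report no experiments. Corollary~\ref{co-cpb} concerns exact recovery and does not conflict with the empirical gains of the square-root rule. Except for two Gaussian classes, training is over linear classifiers, and a factor $2e^4$ remains between our two bounds on the critical ratio.

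\subsection{The role of symmetry}

Some assumption on the code is necessary. Even for equidistant classes, exact recovery can fail under every imbalance when the codewords do not sum to zero.

\begin{proposition}\label{pr-onehot}
Let $d=d_1=m\ge3$ and $z\sim\mathcal N(0,I)$. Let $c_i$ equal $+1$ in coordinate $i$ and $-1$ elsewhere. If $K>1$, then $h^\star$ does not minimize $\mathcal L$ over $\mathcal H$ for any intensities.
\end{proposition}

\begin{proof}
Consider the scores $\lambda_lx_l+b_l$ with $\lambda_l>0$. The classifier $h^\star$ corresponds to $\lambda_l=1$ and $b_l=0$ for all $l$. A worst perturbation of class $i$ is $-\epsilon_ic_i$, so the robust accuracy on that class is
\[
\int\phi(t-\alpha_i)\prod_{l\ne i}\Phi\Big(\frac{\lambda_it+b_i-b_l}{\lambda_l}+\alpha_i\Big)\,dt .
\]
Put $q_\alpha(t)=\phi(t-\alpha)\phi(t+\alpha)\Phi(t+\alpha)^{m-2}$, and suppose that $h^\star$ is optimal. Stationarity in the $b_l$ says that $\pi_i\int q_{\alpha_i}$ does not depend on $i$. Stationarity in the $\lambda_l$ says the same of $\pi_i\int t\,q_{\alpha_i}(t)\,dt$. So the normalized densities $q_{\alpha_i}$ all have the same mean.

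As a function of $t$, $q_\alpha(t)$ is proportional to $e^{-t^2}\Phi(t+\alpha)^{m-2}$. Since $\Phi$ is strictly log-concave and $m\ge3$, the ratio $q_\alpha/q_{\alpha'}$ is strictly decreasing for $\alpha>\alpha'$. The mean is therefore strictly decreasing in $\alpha$. Hence all $\alpha_i$ are equal, and then so are all $\pi_i$. This contradicts $K>1$.
\end{proof}

\end{document}
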